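\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uh}{\hat{\mathcal{U}}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Maximal Guesswork Leakage with Approximate Guesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximal guesswork leakage, due to Kurri, Managoli and Prabhakaran, measures how much an observation $Y$ can shorten the exact guessing of a randomized function of $X$. They evaluated it for the binary erasure source. We study it for every finite source, every moment $\rho>0$, and adversaries who need only come close: the distortion measure is arbitrary, and each value of the secret may accept up to $k$ guesses. We show that the leakage lies between a quantity $\Lambda_\rho$, given by an explicit convex program, and $\Lambda_\rho+(1+\rho)\log\frac{k(1+\rho)}{k+\rho}$. Both bounds are best possible for every $k$ and $\rho$. In particular, for the expected number of guesses, approximate guessing leaks at most two bits more than exact guessing, and two cannot be replaced by a smaller number. For channels with unimodal likelihoods it leaks nothing more. We also determine the pointwise leakage for every non-decreasing cost and every alphabet size.
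\end{abstract}

\section{Introduction}
A brute-force attack often succeeds without recovering the secret exactly. A biometric system accepts any sample close to the stored template, and a password check accepts any string with the right hash. A guarantee against such attacks should remain valid when several different guesses count as correct.

Operational leakage measures compare an adversary who observes released data $Y$ with one who does not. For the probability of success in one attempt, Issa, Wagner and Kamath~\cite{IWK} take the worst case over all randomized functions $U$ of the sensitive data $X$. They show that the resulting maximal leakage is unchanged when approximate guesses are allowed. Kurri, Managoli and Prabhakaran~\cite{KMP} make the same comparison for guesswork~\cite{Massey,Arikan}. For the binary erasure source with erasure probability $p$, they prove that this leakage is $\log\frac{2}{1+p}$~\cite[Theorem~3]{KMP}. For other sources they give the upper bound $-\log\sum_y\min_xP_{Y|X}(y|x)$, which can be infinite. They also evaluate a pointwise version for unbounded costs and unrestricted alphabets~\cite[Theorem~2]{KMP}; see also~\cite{Saeidian}. The adversary in~\cite{KMP} must name $U$ exactly.

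In this paper, the adversary guesses subject to distortion, in the sense of Arikan and Merhav~\cite{AM}, and we take the worst case over the distortion measure as well as over $U$. Unlike maximal leakage, maximal guesswork leakage can increase under this change. We find the largest possible increase. It is governed by the \emph{overlap} $k$, the largest number of guesses that one value of $U$ accepts.

Our results are the following.
\begin{itemize}
\item For every source, moment $\rho$ and overlap $k$, the leakage lies between $\Lambda_\rho$ and $\Lambda_\rho+(1+\rho)\log\frac{k(1+\rho)}{k+\rho}$ (Theorem~\ref{thm:main}). For $\rho=1$, approximate guesses therefore add at most two bits (Corollary~\ref{cor:two}).
\item The lower bound is exact, for all $k$ and $\rho$, whenever the likelihoods are unimodal (Theorem~\ref{thm:unimodal}). In particular, the guarantee $\log\frac2{1+p}$ of~\cite{KMP} holds under every distortion measure (Corollary~\ref{cor:erasure}).
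\item We evaluate the leakage of a source that reveals a random element of a secret subset (Theorem~\ref{thm:subset}). These sources show that the upper bound is optimal for each pair $(k,\rho)$.
\item The pointwise leakage does not depend on $k$. We give its value for every non-decreasing cost, bounded or not, and every alphabet size (Theorem~\ref{thm:pw}).
\end{itemize}

Two other lines of work are close to ours. Guessing subject to distortion without side information is the min-sum set cover problem of Feige, Lov\'asz and Tetali~\cite{FLT}. Our upper bound builds on the kernel rounding that Bansal, Batra, Farhadi and Tetali~\cite{BBFT} developed for that problem (see Remark~\ref{rem:credit}). The quantity $\Lambda_\rho$ is built from superlevel sets of the likelihood, as is the functional information used in channel simulation~\cite{LEG,Hill}. Functional information and its R\'enyi version are known to determine simulation costs up to additive constants~\cite{Hill,Flamich}. We do not use those results.

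\section{Preliminaries}
All alphabets are finite and $\log$ is to base $2$. We assume $P_X(x)>0$ for all $x\in\X$ and write $W=P_{Y|X}$. Throughout, $\rho>0$ and $\alpha=\frac1{1+\rho}$.

\subsection{Guessing Subject to Distortion}
\begin{definition}[Guessing problem]
A guessing problem consists of a random variable $U$ on $\U$, a set of guesses $\Uh$, and a non-empty set $A(u)\subseteq\Uh$ of accepted guesses for each $u\in\U$. Its overlap is $\max_u|A(u)|$. A guessing function is a bijection $G:\Uh\to[1:|\Uh|]$, and the number of guesses it spends on $u$ is
\begin{equation}
G[u]=\min_{a\in A(u)}G(a).
\end{equation}
\end{definition}
A distortion measure $d$ and a level $D$ give $A(u)=\{a:d(u,a)\le D\}$, as in~\cite{AM}. Exact guessing is the case $A(u)=\{u\}$. A problem of overlap one is the same as exact guessing of the accepted guess, which is a function of $U$.

We use Arikan's inequality~\cite[Theorem~1]{Arikan}: for $p_1,\dots,p_M\ge0$ and distinct positive integers $g_1,\dots,g_M$,
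\begin{equation}\label{eq:arikan}
\sum_ip_ig_i^\rho\ge(1+\ln M)^{-\rho}\Big(\sum_ip_i^\alpha\Big)^{1+\rho}.
\end{equation}
We also use the standard way of running several searches at once, as in Levin's search~\cite{Levin}.
\begin{lemma}[Interleaving]\label{lem:inter}
Let $G_j$ be guessing functions and let $\lambda_j>0$ sum to one. There is a guessing function $G$ with $G[u]\le G_j[u]/\lambda_j$ for all $u$ and $j$.
\end{lemma}
\begin{proof}
Sort the guesses by the key $\min_jG_j(a)/\lambda_j$. At most $\sum_j\lambda_jt=t$ guesses have key at most $t$.
\end{proof}

\subsection{Layers of a Channel}
\begin{definition}[Layers]
For $y\in\Y$, let $t_1<t_2<\cdots$ be the distinct positive values of $W(y|\cdot)$, and let $t_0=0$. The layer $\omega=(y,j)$ has output $y_\omega=y$, set $S_\omega=\{x:W(y|x)\ge t_j\}$ and weight $w_\omega=t_j-t_{j-1}$. Define
\begin{equation}\label{eq:c}
c_\rho=\min_Q\sum_\omega w_\omega Q(S_\omega)^{1+\rho},\qquad\Lambda_\rho=-\log c_\rho,
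\end{equation}
where $Q$ ranges over probability distributions on $\X$.
\end{definition}
The program \eqref{eq:c} is convex and $0<c_\rho\le1$. For $\rho=1$, expanding the square gives
\[
c_1=\min_Q\sum_{x,x'}Q(x)Q(x')\sum_y\min\{W(y|x),W(y|x')\}.
\]
Note that $W(y|x)=\sum_{\omega:y_\omega=y}w_\omega\one\{x\in S_\omega\}$. Suppose that $U-X-Y$ is a Markov chain and that $G_y$ is used when $Y=y$. Writing $G_\omega$ for $G_{y_\omega}$, we obtain
\begin{equation}\label{eq:informed}
\E\big[G_Y[U]^\rho\big]=\sum_\omega w_\omega\,\E\big[\one\{X\in S_\omega\}\,G_\omega[U]^\rho\big].
\end{equation}

\section{Maximal Guesswork Leakage with Approximate Guesses}
\begin{definition}[Leakage with overlap $k$]
For $k\in\{1,2,\dots,\infty\}$, let
\begin{equation}\label{eq:def}
\Lk_{\rho,k}(X\to Y)=\sup\log\frac{\min_G\E[G[U]^\rho]}{\min_{\{G_y\}}\E[G_Y[U]^\rho]},
\end{equation}
where the supremum is over all guessing problems with $U-X-Y$ and overlap at most $k$.
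\end{definition}
We call the numerator the \emph{blind cost} and the denominator the \emph{informed cost}. The leakage $\Lk^G$ of~\cite{KMP} is $\Lk_{1,1}$, while $\Lk_{\rho,\infty}$ allows every distortion measure. Put
\begin{equation}
\beta_{\rho,k}=\frac{k(1+\rho)}{k+\rho},\qquad\beta_{\rho,\infty}=1+\rho.
\end{equation}

\begin{theorem}[Sharp bounds for every source]\label{thm:main}
For every $P_{XY}$, every $\rho>0$ and every $k\in\{1,2,\dots,\infty\}$,
\begin{equation}\label{eq:main}
\Lambda_\rho\le\Lk_{\rho,k}(X\to Y)\le\Lambda_\rho+(1+\rho)\log\beta_{\rho,k}.
\end{equation}
For each $\rho$ and $k$, the lower bound is attained, and the supremum of $\Lk_{\rho,k}-\Lambda_\rho$ over all sources equals $(1+\rho)\log\beta_{\rho,k}$.
\end{theorem}

\begin{remark}
The bounds meet at $k=1$. That case has a short proof and serves as the baseline; the substance of the theorem is the range $k\ge2$. In this range we do not have an exact formula for every source. Theorems~\ref{thm:unimodal} and~\ref{thm:subset} give exact values for two classes, which account for the two ends of \eqref{eq:main}.
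\end{remark}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
The lower bound uses a variant of the shattering construction of~\cite{IWK}. For the upper bound, let $Q$ be optimal in \eqref{eq:c}. For each layer, run the list $G_\omega$ at speed $Q(S_\omega)$ with fractional weight $w_\omega Q(S_\omega)^\rho/c_\rho$. This spends one guess per unit of time. By the optimality of $Q$, the layers containing any given $x$ have total weight at least one. We round this fractional schedule by giving each guess an independent random time. The rounding increases the number of guesses per unit of time by a factor $\beta=\beta_{\rho,k}$, and the $\rho$-th moment of the time of success by another factor $\beta$, which gives $\beta^{1+\rho}$. For $\rho>1$, fluctuations in the number of guesses would spoil this constant, and we remove them by an exchange argument. Appendix~\ref{app:main} contains the full proof.
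\end{proof}

\begin{remark}\label{rem:credit}
Spreading a fractional schedule by a kernel and then rounding independently is the method of~\cite{BBFT}. That paper obtains the factor $16/9=\beta_{1,2}^2$ for min-sum vertex cover, and the factor $(1+\rho)^{1+1/\rho}$ for the $\ell_\rho$ version of min-sum set cover with $\rho\ge1$. The ingredients added here are the passage from side information to a fractional schedule, the kernel for general $(k,\rho)$, and the treatment of all moments without loss in the constant.
\end{remark}

\begin{corollary}[Two bits]\label{cor:two}
For every source and every finite $k$,
\[
0\le\Lk_{1,k}(X\to Y)-\Lk^G(X\to Y)\le2\log\frac{2k}{k+1},
\]
and $\Lk_{1,\infty}(X\to Y)\le\Lk^G(X\to Y)+2$. None of these constants can be improved.
\end{corollary}

For many channels, approximate guesses add nothing. We say that $W$ has \emph{unimodal likelihoods} if $\X$ has an ordering along which every function $x\mapsto W(y|x)$ is first non-decreasing and then non-increasing. Examples are binary-input channels, erasure channels, randomized response, and integer-valued additive noise with a unimodal distribution.

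\begin{theorem}[Unimodal likelihoods]\label{thm:unimodal}
If $W$ has unimodal likelihoods, then $\Lk_{\rho,k}(X\to Y)=\Lambda_\rho$ for all $\rho>0$ and all $k\in\{1,2,\dots,\infty\}$.
\end{theorem}
\begin{proof}[Proof sketch of Theorem~\ref{thm:unimodal}]
Any cover of $\X$ by layers gives a blind strategy by interleaving. The layers are intervals, so the cheapest cover has the value of a linear program. Its dual solution supplies a distribution $Q$ for \eqref{eq:c}. See Appendix~\ref{app:unimodal}.
\end{proof}

\begin{corollary}[Erasure and binary sources]\label{cor:erasure}
Let $P_X$, $\rho$ and $k$ be arbitrary. If $Y$ is $X$ erased with probability $p$, then
\[
\Lk_{\rho,k}(X\to Y)=-\log\big(p+(1-p)|\X|^{-\rho}\big).
\]
If $|\X|=2$ and the two rows of $W$ are at total variation distance $\eta$, then $\Lk_{\rho,k}(X\to Y)=-\log(1-\eta+2^{-\rho}\eta)$.
\end{corollary}
\begin{proof}
In the second case put $p=1-\eta$. In both cases, apart from the trivial case $|\X|=1$, the layers equal to $\X$ have total weight $p$, and the layers equal to any one singleton have total weight $1-p$. There are no other layers, so the uniform $Q$ is optimal.
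\end{proof}
Theorem~3 of~\cite{KMP} is the case of a uniform binary $X$ with $\rho=k=1$. The next family lies at the other extreme.

\begin{theorem}[Subset sources]\label{thm:subset}
Let $\X$ consist of the $r$-element subsets of $[1:n]$, and let $Y$ be a uniformly chosen element of $X$. Put $q_j=\binom{j-1}{r-1}/\binom nr$ for $j\in[1:n]$. Then $\Lambda_\rho=\rho\log\frac nr$, and for every $k\ge r$,
\begin{equation}\label{eq:subset}
\Lk_{\rho,k}(X\to Y)=(1+\rho)\log\sum_{j=1}^nq_j^\alpha.
\end{equation}
For fixed $r\le k$, the difference $\Lk_{\rho,k}-\Lambda_\rho$ tends to $(1+\rho)\log\beta_{\rho,r}$ as $n\to\infty$.
\end{theorem}
\begin{remark}
The right side of \eqref{eq:subset} is $\rho$ times the R\'enyi entropy of order $\alpha$ of the largest element of a uniform $r$-subset. For $n=3$ and $r=2$ we get $\Lk^G=\log\frac32$ and $\Lk_{1,2}=\log\frac{3+2\sqrt2}{3}$. Thus three inputs suffice to separate exact from approximate guessing, and by Corollary~\ref{cor:erasure} two do not.
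\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:subset}]
For the upper bound, interleave the $n$ informed lists at randomly permuted speeds proportional to $q_j^\alpha$. For the lower bound, let the secret be $X$ together with a heavy-tailed index, and accept a guess that names the index and any element of $X$. The use of many copies with power-law weights follows the hard instances of~\cite{FLT,BBFT}. See Appendix~\ref{app:subset}.
\end{proof}

\section{Pointwise Leakage with Approximate Guesses}
Fix $y$ with $P_Y(y)>0$ and a non-decreasing, non-constant cost $h:\mathbb N\to[0,\infty)$. In this section $0/0=1$, and $t/0=\infty$ for $t>0$.
\begin{definition}[Pointwise leakage with $N$ possible guesses]
For $N\ge2$, let
\[
\Lk^{\mathrm{pw}}_{h,k,N}(X\to y)=\sup\log\frac{\min_G\E[h(G[U])]}{\min_G\E[h(G[U])\mid Y=y]},
\]
where the supremum is over guessing problems with $U-X-Y$, overlap at most $k$, and $|\Uh|\le N$.
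\end{definition}
Let $d_j=h(j+1)-h(j)$. For $s\in[0,1]$ let
\[
\psi(s)=\min\big\{\E[f(X)\mid Y=y]:\ 0\le f\le1,\ \E[f(X)]=s\big\}
\]
be the Neyman--Pearson curve. It is convex, non-decreasing and piecewise linear, with $0\le\psi(s)\le s$.

\begin{theorem}[Pointwise leakage]\label{thm:pw}
For every $k$ and $N$,
\begin{equation}\label{eq:pw}
\Lk^{\mathrm{pw}}_{h,k,N}(X\to y)=\log\sup_{0\le\epsilon\le1/N}\frac{h(1)+\sum_{j=1}^{N-1}d_j\,(N-j)\epsilon}{h(1)+\sum_{j=1}^{N-1}d_j\,\psi((N-j)\epsilon)}.
\end{equation}
With $\theta=h(1)/(\sup h-h(1))$, the limit as $N\to\infty$ is
\begin{equation}\label{eq:pwlim}
\max_{\emptyset\ne B\subseteq\X}\log\frac{\theta+P_X(B)}{\theta+P_{X|Y}(B|y)}.
\end{equation}
\end{theorem}
\begin{remark}
If $h$ is unbounded, then $\theta=0$ and \eqref{eq:pwlim} is $D_\infty(P_X\|P_{X|Y=y})$, which recovers~\cite[Theorem~2]{KMP}. The same value results when $h(1)=0$. For every other $h$, the limit is finite, and it is strictly smaller unless $P_{X|Y=y}=P_X$.
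\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:pw}]
There is only one informed list, so $U$ can be replaced by its first accepted guess in that list. A concavity argument then shows that it suffices to consider one heavy value and $N-1$ equally likely values. See Appendix~\ref{app:pw}.
\end{proof}

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We prove \eqref{eq:main} here. The optimality statements follow from Theorem~\ref{thm:unimodal} and from Theorem~\ref{thm:subset} with $r=k$, or with $r\to\infty$ when $k=\infty$. Every guessing problem has finite overlap and $\beta_{\rho,k}\le1+\rho$, so it suffices to prove the upper bound for finite $k$.

Let $K(n)=\sum_{i=1}^ni^\rho$ for integers $n\ge0$, extended linearly between them. Then $K(n)\sim n^{1+\rho}/(1+\rho)$.

\subsection{The lower bound}
It suffices to use exact guessing. Fix a rational distribution $Q$ and an integer $n$ for which all $nQ(x)$ are integers. Let $\epsilon=\min_xP_X(x)$. The alphabet $\U$ consists of a symbol $u_0$ and disjoint blocks $\U_x$ of size $nQ(x)$. Set
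\[
P_{UX}(u,x)=\epsilon/n\quad(u\in\U_x),\qquad P_{UX}(u_0,x)=P_X(x)-\epsilon Q(x),
\]
with all other entries zero. The blind cost is at least $\epsilon K(n)/n$.

Given $y$, guess $u_0$ and then the blocks in non-increasing order of $W(y|x)$. For each layer $\omega$ of $y$, the blocks with $x\in S_\omega$ occupy positions $2,\dots,nQ(S_\omega)+1$. By \eqref{eq:informed}, the informed cost is at most
\[
1+\frac\epsilon n\sum_\omega w_\omega K(nQ(S_\omega)+1).
\]
Letting $n\to\infty$ gives $\Lk_{\rho,k}\ge-\log\sum_\omega w_\omega Q(S_\omega)^{1+\rho}$. Rational distributions are dense, so $\Lk_{\rho,k}\ge\Lambda_\rho$.

\subsection{The upper bound for $k=1$}
We need a form of Alzer's inequality~\cite{Alzer}: for integers $n\ge1$ and $q\in[0,1]$,
\begin{equation}\label{eq:alzer}
K(qn)\ge q^{1+\rho}K(n).
\end{equation}
Indeed, $(i^{1+\rho}-(i-1)^{1+\rho})/i^\rho=(1+\rho)\int_0^1(1-s/i)^\rho ds$ increases with $i$. Its average over $i\le m$ with weights $i^\rho$ is $m^{1+\rho}/K(m)$, which therefore increases with $m$. This proves \eqref{eq:alzer} when $qn$ is an integer. Between such points the left side is affine in $q$ and the right side is convex.

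We may assume exact guessing. For $0<\ell<\max_uP_U(u)$, let
\[
B_\ell=\{u:P_U(u)>\ell\},\qquad n_\ell=|B_\ell|,\qquad Q_\ell=\frac1{n_\ell}\sum_{u\in B_\ell}P_{X|U=u}.
\]
The blind cost is $\int K(n_\ell)\,d\ell$. By \eqref{eq:informed},
\begin{align*}
\E[G_Y[U]^\rho]&=\int\sum_\omega w_\omega\sum_{u\in B_\ell}P_{X|U}(S_\omega|u)\,G_\omega(u)^\rho\,d\ell\\
&\ge\int\sum_\omega w_\omega K\big(n_\ell Q_\ell(S_\omega)\big)\,d\ell\ \ge\ c_\rho\int K(n_\ell)\,d\ell.
\end{align*}
The first inequality holds because the coefficients lie in $[0,1]$ and the ranks are distinct. The second follows from \eqref{eq:alzer} and \eqref{eq:c}.

\subsection{Random times for $2\le k<\infty$}
Fix a guessing problem of overlap at most $k$ and informed guessing functions $G_y$. Write $\beta=\beta_{\rho,k}$ and $c=c_\rho$. Let $Q$ attain \eqref{eq:c}, and put
\[
\phi_\omega=Q(S_\omega),\qquad\mu_\omega=w_\omega\phi_\omega^\rho/c.
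\]
Then
\begin{equation}\label{eq:kkt}
\sum_\omega\mu_\omega\phi_\omega=1,\qquad\sum_{\omega:x\in S_\omega}\mu_\omega\ge1\quad\text{for every }x.
\end{equation}
The second relation says that the derivative of the objective at $Q$, toward the point mass at $x$, is non-negative. From now on we omit the layers with $\phi_\omega=0$, for which $\mu_\omega=0$.

Let $\mu_{\cdot|x}$ be the restriction of $\mu$ to the layers containing $x$, normalized to a probability distribution. By \eqref{eq:kkt}, $\mu_{\omega|x}\le\mu_\omega\one\{x\in S_\omega\}$. Define
\[
b(u,x)=\sum_\omega\mu_{\omega|x}\big(G_\omega[u]/\phi_\omega\big)^\rho.
\]
By \eqref{eq:informed}, $\E[b(U,X)]\le\E[G_Y[U]^\rho]/c$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\min_G\E[G[U]^\rho]\le\beta^{1+\rho}\,\E[b(U,X)].
\end{equation}

Let $V$ be uniform on $(0,1)$ and independent of everything else. For each guess $a$ define a measure on $(0,\infty)$ by
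\[
m_a=\sum_\omega\mu_\omega\,\mathrm{Law}\Big(\frac{G_\omega(a)-V}{\phi_\omega}\Big).
\]
For fixed $\omega$, these laws have density $\phi_\omega$ on disjoint intervals. Hence, by \eqref{eq:kkt}, $\sum_am_a$ has density at most one. Put $\gamma=\frac{1+\rho}{k-1}$. For $s>0$ and $t\ge0$ let
\[
v_s(t)=\min\{1,(s/t)^\gamma\},\qquad\bar z_a(t)=k\int(1-v_s(t))\,m_a(ds),\qquad z_a(t)=\min\{1,\bar z_a(t)\},
\]
where $v_s(0)=1$. Then
\begin{equation}\label{eq:load}
\sum_a\bar z_a(t)\le k\int_0^t\big(1-(s/t)^\gamma\big)ds=\frac{k\gamma}{1+\gamma}\,t=\beta t.
\end{equation}
Each $z_a$ is continuous and non-decreasing, with $z_a(0)=0$. It reaches one in finite time, because $m_a$ has mass at least one and $k\ge2$. Let the times $\tau_a$ be independent of each other and of $(U,X)$, with distribution functions $z_a$. Write $\tau[u]=\min_{a\in A(u)}\tau_a$.

Fix $(u,x)$. Draw $\omega$ from $\mu_{\cdot|x}$, and let
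\[
T=\frac{G_\omega[u]-V}{\phi_\omega},\qquad v(t)=\E[v_T(t)].
\]
The law of $T$ is at most $\sum_{a\in A(u)}m_a$ as a measure, so
\begin{equation}\label{eq:own}
\sum_{a\in A(u)}\bar z_a(t)\ge k(1-v(t)).
\end{equation}
It follows that
\begin{equation}\label{eq:tail}
\Pr(\tau[u]>t)=\prod_{a\in A(u)}(1-z_a(t))\le v(t)^k\le\E[v_T(t)^k].
\end{equation}
The first inequality is trivial if a factor vanishes. Otherwise $z_a(t)=\bar z_a(t)$ on $A(u)$. We then pad the product with ones to $k$ factors and apply the AM--GM inequality and \eqref{eq:own}. The second inequality is Jensen's.

Let $\xi\ge1$ be a further independent variable with $\Pr(\xi>t)=t^{-k\gamma}$ for $t\ge1$. Then $v_s(t)^k=\Pr(s\xi>t)$, so by \eqref{eq:tail}, $\tau[u]$ is stochastically dominated by $T\xi$. Since $k\gamma-\rho=1+\gamma$,
\begin{equation}\label{eq:xi}
\E[\xi^\rho]=\frac{k\gamma}{1+\gamma}=\beta,\qquad\E[\xi^{\rho-1-\gamma}]=\frac\beta2.
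\end{equation}

\subsection{The case $\rho\le1$}
Let $G$ order the guesses by increasing $\tau_a$; ties have probability zero. Keep $(u,x)$ fixed. Given $\tau[u]=t$, independence shows that $G[u]$ has mean $1+\nu(t)$, where $\nu(t)=\sum_{a\notin A(u)}z_a(t)$. The function $\nu$ is non-decreasing. By \eqref{eq:load} and \eqref{eq:own},
\[
1+\nu(t)\le1+\beta t-k(1-v(t))\le\beta t+v(t).
\]
Jensen's inequality and the bound $\Pr(\tau[u]>t)\le v(t)^k$ now give
\begin{align}
\E[G[u]^\rho]&\le\E\big[(1+\nu(\tau[u]))^\rho\big]\le\int_0^\infty(1+\nu(t))^\rho\,d\big(1-v(t)^k\big)\nonumber\\
&\le\int_0^\infty(\beta t+v(t))^\rho\,d\big(1-v(t)^k\big)=:\Phi(v).\label{eq:Phi}
\end{align}

We show that $\Phi(v)\le\E[\Phi(v_T)]$. Let $\Theta(t,r)=\int_0^r(\beta t+q)^\rho kq^{k-1}dq$. Since $T$ is bounded and $k\gamma>\rho$, we have $\Theta(t,v(t))\to0$ as $t\to\infty$. Integrating $d\Theta(t,v(t))$ over $[0,\infty)$ yields
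\[
\Phi(v)=\Theta(0,1)+\int_0^\infty(\partial_t\Theta)(t,v(t))\,dt,
\]
and the same identity holds for each $v_s$. Moreover,
\[
\partial_t\Theta(t,r)=\beta\rho k\int_0^r\Big(\frac q{\beta t+q}\Big)^{1-\rho}q^{k-2+\rho}\,dq
\]
is convex in $r$, because the integrand is non-decreasing in $q$. Jensen's inequality gives $\Phi(v)\le\E[\Phi(v_T)]$.

Next apply Jensen's inequality under the law of $\xi$ reweighted by $\xi^\rho/\beta$. By \eqref{eq:xi},
\[
\Phi(v_s)=\E\big[(\beta s\xi+\xi^{-\gamma})^\rho\big]=\E\big[\xi^\rho(\beta s+\xi^{-1-\gamma})^\rho\big]\le\beta\big(\beta s+\tfrac12\big)^\rho.
\]
Finally, for an integer $i\ge1$ and $\lambda=\beta/\phi_\omega\ge1$,
\[
\E\big[(\lambda(i-V)+\tfrac12)^\rho\big]\le\big(\lambda(i-\tfrac12)+\tfrac12\big)^\rho\le(\lambda i)^\rho.
\]
Together with \eqref{eq:Phi}, these bounds give $\E[G[u]^\rho]\le\beta^{1+\rho}b(u,x)$. Averaging over $(u,x)$ and choosing the best realization of $G$ proves \eqref{eq:goal}.

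\subsection{The case $\rho>1$}
Imagine that guesses can be made in parts, so that a fraction $z_a(t)$ of guess $a$ has been made by time $t$. The total work done is then the deterministic quantity $Z(t)=\sum_az_a(t)\le\beta t$. The following claim, proved below, says that splitting guesses does not help.

\begin{claim}\label{claim}
Let $g$ be continuously differentiable on $[0,\infty)$, with $g'$ positive and log-concave on $(0,\infty)$. Then
\[
\min_G\E[g(G[U]-V)]\le\E[g(Z(\tau[U]))].
\]
\end{claim}

We need such a function $g$ with
\begin{equation}\label{eq:g}
i^\rho\le\E[g(i-V)]\qquad\text{and}\qquad\E[g(\lambda(i-V))]\le(\lambda i)^\rho
\end{equation}
for all integers $i\ge1$ and all $\lambda\ge\beta$. Note that $\beta\ge\frac{2(1+\rho)}{2+\rho}\ge\max\{\frac43,\frac{2\rho}{1+\rho}\}$.

For $1<\rho\le2$, take $g(t)=(t+\frac12)^\rho$. The first inequality in \eqref{eq:g} is Jensen's. The second follows from the monotonicity of $L^p$ norms, since
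\[
\E\big[(i-V+\tfrac1{2\lambda})^2\big]\le\E\big[(i-V+\tfrac38)^2\big]=(i-\tfrac18)^2+\tfrac1{12}\le i^2.
\]

For $\rho>2$, put $\kappa=\frac\rho{1+\rho}$ and take $g(t)=t^\rho+\kappa\rho t^{\rho-1}$. Its derivative $\rho t^{\rho-2}(t+\kappa(\rho-1))$ is log-concave. Let $\Delta=i^\rho-(i-1)^\rho$. Then
\[
\E[g(\lambda(i-V))]=\lambda^\rho\Big(\E[(i-V)^\rho]+\frac{\kappa\Delta}\lambda\Big),\qquad\E[(i-V)^\rho]=\frac{i\Delta+(i-1)^\rho}{1+\rho}.
\]
Convexity gives $(i-1)\Delta\ge\rho(i-1)^\rho$. Hence $\E[(i-V)^\rho]\ge(i-1)^\rho+\frac\Delta{1+\rho}=i^\rho-\kappa\Delta$, which is the first inequality in \eqref{eq:g}. Convexity also gives $\E[(i-V)^\rho]\le i^\rho-\Delta/2$. As $\lambda\ge2\kappa$, the second inequality follows.

Now use \eqref{eq:g}, Claim~\ref{claim}, and the domination of $\tau[u]$ by $T\xi$:
\begin{align*}
\min_G\E[G[U]^\rho]&\le\min_G\E[g(G[U]-V)]\le\E[g(\beta\tau[U])]\\
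&\le\sum_{u,x}P_{UX}(u,x)\sum_\omega\mu_{\omega|x}\,\E\Big[g\Big(\frac{\beta\xi}{\phi_\omega}(G_\omega[u]-V)\Big)\Big]\\
&\le\beta^\rho\,\E[\xi^\rho]\,\E[b(U,X)].
\end{align*}
The last step applies \eqref{eq:g} with $\lambda=\beta\xi/\phi_\omega\ge\beta$. By \eqref{eq:xi}, this is \eqref{eq:goal}.

\subsection{Proof of Claim~\ref{claim}}
Let $M=|\Uh|$, and for $z\in[0,1]^{\Uh}$ let $F(z)=\E\prod_{a\in A(U)}(1-z_a)$. The function $F$ is affine in each coordinate and $1$-Lipschitz in the $\ell_1$ norm. Each partial derivative $\partial_aF$ is non-decreasing in every coordinate.

A \emph{path} is a coordinatewise non-decreasing map $\zeta:[0,M]\to[0,1]^{\Uh}$ with $\sum_a\zeta_a(r)=r$. Its cost is
\[
C(\zeta)=g(0)+\int_0^MF(\zeta(r))g'(r)\,dr.
\]
Reparametrizing $(z_a(t))_a$ by $r=Z(t)$ gives a path with $F(\zeta(r))=\Pr(Z(\tau[U])>r)$. Its cost is thus $\E[g(Z(\tau[U]))]$. The path that raises the coordinates from $0$ to $1$ one at a time, in the order $G$, has cost $\E[g(G[U]-V)]$. Call such paths \emph{sequential}. We must show that a sequential path minimizes $C$.

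We first discretize. A \emph{grid path} makes $nM$ steps, each raising one coordinate by $1/n$. Write $\zeta^0,\dots,\zeta^{nM}$ for its vertices, and put
\[
C_n(\zeta)=g(0)+\frac1n\sum_{j=1}^{nM}\eta_jF(\zeta^j),\qquad\eta_j=g'(j/n).
\]
As $n\to\infty$, $C_n-C$ tends to zero uniformly over grid paths. Every path is within $\ell_1$ distance $2M/n$ of a grid path, uniformly in $r$: round its coordinates down to multiples of $1/n$, and complete the resulting chain of points to a grid path. There are finitely many sequential paths. So it suffices to show that, for each $n$, one of them minimizes $C_n$.

Say that a grid path is \emph{interrupted} at step $p$ if that step raises a coordinate $a$ to a value below one and step $p+1$ raises a different coordinate. A path with no interruption is sequential. Suppose that every minimizer of $C_n$ is interrupted. Choose a minimizer whose first interruption $p$ is as late as possible. Let $p+\ell+1$, with $\ell\ge1$, be the next step that raises $a$, and let $\delta$ be the increment of $1/n$ in coordinate $a$. For $p\le j<p+\ell$ put
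\[
D_j=F(\zeta^{j+1}-\delta)-F(\zeta^j),\qquad D'_j=F(\zeta^{j+1})-F(\zeta^j+\delta).
\]
Then $D'_j-D_j=\frac1n\big(\partial_aF(\zeta^{j+1})-\partial_aF(\zeta^j)\big)\ge0$.

Postponing step $p$ by $m\le\ell$ places replaces $\zeta^j$ by $\zeta^{j+1}-\delta$ for $p\le j<p+m$. By minimality,
\[
\sum_{j=p}^{p+m-1}\eta_jD_j\ge0,\qquad m=1,\dots,\ell.
\]
By log-concavity, the ratios $\eta_{j+1}/\eta_j$ are positive and non-increasing. Summation by parts therefore gives
\begin{equation}\label{eq:abel}
\sum_{j=p}^{p+\ell-1}\eta_{j+1}D'_j\ge\sum_{j=p}^{p+\ell-1}\frac{\eta_{j+1}}{\eta_j}\,\eta_jD_j\ge0.
\end{equation}
Now move step $p+\ell+1$ of the chosen minimizer to position $p+1$. This replaces $\zeta^{j+1}$ by $\zeta^j+\delta$ for $p\le j<p+\ell$, and lowers $nC_n$ by the left side of \eqref{eq:abel}. The new path is again a minimizer, and it has no interruption at or before step $p$. This contradicts the choice of $p$. Claim~\ref{claim} follows, and with it \eqref{eq:main}.\hfill$\square$

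\section{Proof of Theorem~\ref{thm:unimodal}}\label{app:unimodal}
Only the upper bound is needed. Fix a guessing problem and functions $G_y$, and let
\[
\theta_\omega=\big(\E[\one\{X\in S_\omega\}G_\omega[U]^\rho]\big)^\alpha>0.
\]
Among the families $\mathcal C$ of layers whose sets cover $\X$, choose one that minimizes $R=\sum_{\omega\in\mathcal C}\theta_\omega$. Lemma~\ref{lem:inter} with $\lambda_\omega=\theta_\omega/R$ gives a guessing function $G$ with
\[
\E[G[U]^\rho]\le\sum_{\omega\in\mathcal C}\lambda_\omega^{-\rho}\theta_\omega^{1+\rho}=R^{1+\rho}.
\]

By unimodality, every $S_\omega$ is an interval in the ordering of $\X$. The incidence matrix of a family of intervals is totally unimodular~\cite[Ch.~19]{Schrijver}, so $R$ is also the value of the fractional covering program. By linear programming duality, there is a non-negative measure $q$ on $\X$ with $q(\X)=R$ and $q(S_\omega)\le\theta_\omega$ for all $\omega$. Using \eqref{eq:informed}, and then \eqref{eq:c} with $Q=q/R$,
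\[
\E[G_Y[U]^\rho]=\sum_\omega w_\omega\theta_\omega^{1+\rho}\ge\sum_\omega w_\omega q(S_\omega)^{1+\rho}\ge c_\rho R^{1+\rho}.
\]
The ratio in \eqref{eq:def} is therefore at most $1/c_\rho$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:subset}}\label{app:subset}
Each output $y$ has one layer, with set $S_y=\{x:y\in x\}$ and weight $1/r$. Since $\sum_yQ(S_y)=r$, convexity gives $c_\rho=(r/n)^\rho$, attained by the uniform $Q$. Put $R=\sum_jq_j^\alpha$.

\emph{Upper bound.} Fix a guessing problem and functions $G_y$. Let $\sigma$ be an independent uniform permutation of $[1:n]$. Apply Lemma~\ref{lem:inter} with $\lambda_y=q_{\sigma(y)}^\alpha/R$, omitting zero weights. For fixed $x$, let $y^*$ be the element of $x$ with the largest value of $\sigma$. Then $y^*$ is uniform on $x$ and is independent of $\sigma(y^*)$, which has distribution $(q_j)$. Hence, for every $u$,
\[
\E_\sigma[G[u]^\rho]\le\sum_{j\ge r}q_j\Big(\frac R{q_j^\alpha}\Big)^\rho\cdot\frac1r\sum_{y\in x}G_y[u]^\rho=R^{1+\rho}\sum_yW(y|x)G_y[u]^\rho.
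\]
Averaging over $(U,X)$ gives $\Lk_{\rho,\infty}\le(1+\rho)\log R$.

\emph{Lower bound.} Fix $\epsilon>0$ with $\epsilon\sum_{i\ge1}i^{-1-\rho}\le\min_xP_X(x)$. For an integer $m$, let
\[
\U=\{u_0\}\cup(\X\times[1:m]),\qquad\Uh=\{u_0\}\cup([1:n]\times[1:m]).
\]
Set $A(u_0)=\{u_0\}$ and $A(x,i)=\{(y,i):y\in x\}$, so that the overlap is $r$. Let
\[
\Pr\big(X=x,\ U=(x,i)\big)=\epsilon\,i^{-1-\rho}\Big/\binom nr,
\]
and assign the rest of $P_X(x)$ to $U=u_0$. Given $y$, guess $u_0,(y,1),(y,2),\dots,(y,m)$ first. The informed cost is then at most
\[
1+\epsilon\sum_{i=1}^m(i+1)^\rho i^{-1-\rho}=\epsilon\ln m+O(1).
\]

Consider any blind order and a fixed $i$. Among the guesses with second coordinate $i$, the $l$-th to be tried is the first accepted guess for exactly $\binom{n-l}{r-1}$ values $(x,i)$. It therefore ends the search with probability $\epsilon q_{n-l+1}i^{-1-\rho}$. Applying \eqref{eq:arikan} to these $nm$ probabilities, the blind cost is at least
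\[
\epsilon\,(1+\ln(nm))^{-\rho}\Big(R\sum_{i=1}^m\frac1i\Big)^{1+\rho}=(1+o(1))\,\epsilon R^{1+\rho}\ln m.
\]
Letting $m\to\infty$ proves \eqref{eq:subset}.

\emph{The limit.} For fixed $r$, we have $nq_j=r(j/n)^{r-1}+O(1/n)$ uniformly in $j$. Thus
\[
R\sim n^{1-\alpha}r^\alpha\int_0^1s^{\alpha(r-1)}ds=n^{1-\alpha}r^\alpha\,\frac{1+\rho}{r+\rho},
\]
and so $R^{1+\rho}\sim(n/r)^\rho\beta_{\rho,r}^{1+\rho}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:pw}}\label{app:pw}
Let $R\ge1$ denote the supremum in \eqref{eq:pw}.

\emph{Lower bound.} Divide $[0,1]$ into intervals of lengths $P_X(x)$, in non-decreasing order of $P_{X|Y}(x|y)/P_X(x)$. Given $(X,Y)$, let $Z$ be uniform on the interval of $X$. Then $\Pr(Z\le s)=s$, and $\Pr(Z\le s\mid Y=y)=\psi(s)$ by the Neyman--Pearson lemma. For $\epsilon\le1/N$, define $U\in[1:N]$ by $\{U>j\}=\{Z\le(N-j)\epsilon\}$ for $1\le j<N$, and use exact guessing. The order $1,\dots,N$ is optimal without side information. Its prior and posterior costs are the numerator and the denominator in \eqref{eq:pw}. Hence the leakage is at least $\log R$.

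\emph{Upper bound.} Assume $R<\infty$. Given a problem, let $U'$ be the first guess accepted by $U$ in an optimal order for $Y=y$. Exact guessing of $U'$ has a blind cost at least as large, and an informed cost no larger. So we may assume exact guessing, and after adding values of probability zero, that $|\U|=N$.

Let $s_j$ be the total prior probability of the $N-j$ least likely values. The blind cost is $h(1)+\sum_jd_js_j$. Every set of $N-j$ values has prior probability at least $s_j$, and hence, by the Markov condition, posterior probability at least $\psi(s_j)$. The informed cost is thus at least $h(1)+\sum_jd_j\psi(s_j)$. With $f(s)=s-R\psi(s)$, it suffices to show
\begin{equation}\label{eq:pwgoal}
(1-R)h(1)+\sum_{j=1}^{N-1}d_jf(s_j)\le0.
\end{equation}

Let $s^*$ maximize the concave function $f$ on $[0,1]$. The sequence $s_j/(N-j)$ is non-increasing and at most $1/N$, while $s^*/(N-j)$ is non-decreasing. The closed intervals with endpoints $s_j/(N-j)$ and $s^*/(N-j)$ therefore meet pairwise. All of them contain
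\[
\epsilon=\max_j\frac{\min\{s_j,s^*\}}{N-j}\le\frac1N.
\]
Thus $(N-j)\epsilon$ lies between $s_j$ and $s^*$, and so $f(s_j)\le f((N-j)\epsilon)$ for every $j$. The definition of $R$ now gives \eqref{eq:pwgoal}.

\emph{The limit.} The ratio $(\theta+s)/(\theta+\psi(s))$ is monotone on each linear piece of $\psi$, and non-decreasing on the first. The right endpoints of the pieces have the form $(P_X(B),P_{X|Y}(B|y))$, and every $B$ satisfies $P_{X|Y}(B|y)\ge\psi(P_X(B))$. So \eqref{eq:pwlim} equals $\log R_\infty$, where
\[
R_\infty=\sup_{0<s\le1}\frac{\theta+s}{\theta+\psi(s)}.
\]

Suppose $\Delta=\sup h-h(1)$ is finite, and put $\bar s=\Delta^{-1}\sum_jd_j(N-j)\epsilon$. Convexity and $\psi(0)=0$ give $\sum_jd_j\psi((N-j)\epsilon)\ge\Delta\psi(\bar s)$, so $R\le R_\infty$. Conversely, with $\epsilon=s/N$, the ratio in \eqref{eq:pw} tends to $(\theta+s)/(\theta+\psi(s))$ by dominated convergence.

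If $\Delta$ is infinite, then $\theta=0$ and $1/R_\infty$ is the initial slope of $\psi$. The bound $\psi(s)\ge s/R_\infty$ gives $R\le R_\infty$. Take $\epsilon=s/N$ with $s>0$ in the first linear piece of $\psi$. Since $\sum_jd_j(1-j/N)s\to\infty$, the ratio in \eqref{eq:pw} tends to $R_\infty$.\hfill$\square$

\end{document}
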